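# A shifted limited-memory variable metric method for nonsmooth convex functions with nearly low-dimensional level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A limited-memory variable metric method with matrices $\zeta I+UU^T$ is analysed for convex, possibly nonsmooth functions. Each relevant level set $\{f\le f^\star+\Delta\}$ is assumed to be bounded and to lie within distance $\theta\Delta/G(\Delta)$ of an unknown affine subspace of dimension $r$, where $G(\Delta)$ bounds the subgradients on that set. If $f^\star$ is known, the method stores $O(r+1)$ vectors and needs $O((r+1)(r+1+\theta)^2L)$ evaluations in any dimension, where $L$ is logarithmic in the required accuracy. If $\theta$ is known instead of $f^\star$, the bound grows by a factor $O(\ln(2+L))$. For $r\ge1$, $\theta\ge\max(r,6)$, sufficiently high accuracy and sufficiently large dimension, the first bound is optimal up to an absolute constant among all deterministic subgradient-based methods, whatever their memory.

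**Keywords**

Unconstrained minimization, variable metric methods, limited-memory methods, nonsmooth convex functions, linear convergence, lower complexity bounds

## 1 Introduction

In this paper we study shifted variable metric (VM) methods for minimization of a convex function $f:\mathcal R^N\to\mathcal R$, which need not be differentiable. One evaluation returns the value of $f$ and one subgradient at a given point. The direction vectors are positive multiples of $-H\bar g$, where $\bar g$ is a convex combination of subgradients and

$$H=\zeta I+UU^T,\qquad \zeta>0,\quad U\in\mathcal R^{N\times m}. \tag{1.1}$$

Methods with such matrices were developed by Vlček and Lukšan [20], [21], who proved their global convergence for uniformly convex functions with bounded second derivatives. The constant in the determinant estimate of [21] is exponential in $N$ and does not improve with $m$. Thus that analysis does not show what is gained by storing $m$ columns.

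The ellipsoid defined by (1.1) has at most $m$ long axes. This suggests measuring how far the level sets are from having only a few long directions. Let $f^\star=\min f$ and $S(\Delta)=\{x: f(x)\le f^\star+\Delta\}$. We denote by $G(\Delta)$ the largest norm of a subgradient on $S(\Delta)$. We denote by $w_r(\Delta)$ the least $w$ such that $S(\Delta)$ lies within distance $w$ of an affine subspace of dimension $r$. We assume that the level sets are bounded and that

$$G(\Delta)\,w_r(\Delta)\le\theta\Delta,\qquad \varepsilon\le\Delta\le\Delta_0, \tag{1.2}$$

where $\varepsilon$ is the required accuracy and $\Delta_0$ is at least 80 times the initial error. The subspace is unknown and may depend on $\Delta$. Along it, $f$ may be arbitrarily ill-conditioned.

Let $G\ge G(\Delta_0)$, $R\ge\operatorname{diam}S(\Delta_0)$ and $L=\ln(GR/\varepsilon)$. For methods which are given $G$ and $\Delta_0$ and use $m=\max(0,2r-1)$ columns, we prove the first two results below. The third shows when they are sharp.

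- If $f^\star$ is known, $O((r+1)(r+1+\theta)^2L)$ evaluations suffice (Theorem 2.1).
- If $\theta$ is known instead of $f^\star$, this bound holds with an additional factor $\ln(2+L)$ (Theorem 2.2).
- If $r\ge1$, $\theta\ge6$, and $GR/\varepsilon$ and $N$ are large enough, every deterministic method needs at least $r\theta^2L/216$ evaluations, even if it knows $f^\star$ (Theorem 3.1).

In the last situation, with $\theta\ge r$ and $f^\star$ known, the complexity therefore has the exact order $r\theta^2L$. Unlimited memory then gives only a constant-factor advantage over $2r-1$ columns.

The extreme cases of (1.2) are classical. For $r=0$ it is a condition of the type under which subgradient methods converge linearly, see [8], [18]. For $r=N$ it is void, and cutting-plane methods need $O(NL)$ evaluations, see [16]. For general Lipschitz convex functions, a bound which is both dimension-free and logarithmic in $1/\varepsilon$ is impossible, see [16], [17].

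A few flat directions are known to be inexpensive for quadratic functions [2], for sums of non-interacting well-conditioned smooth components [10] and for the geometric median [3]. The different situation, where the gradients lie near a small subspace, is treated in [4]. For nonsmooth functions, the VM bundle methods [9], [14] are proved to converge without such rates, and limited-memory BFGS can fail [1]. We know of no published dimension-free bound under (1.2) which is polynomial in $r$, $\theta$ and $L$.

Several of our tools are borrowed. Subgradients are aggregated as in [22], and the geometric decrease of the aggregate is an effect observed in [7]. Alternating such steps with rescaling follows [5], [6], and the growth of an inscribed ellipsoid is related to [11]. The rank is reduced as in the frequent directions method [12], with the discarded eigenvalue transferred to the shift in the manner of [15].

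The methods are described and analysed in Section 2, and the lower bound is proved in Section 3. Unlike the methods of [21], they use null steps and do not satisfy the quasi-Newton condition. We assume exact arithmetic, do not optimize constants and report no numerical experiments.

## 2 Shifted variable metric methods for nonsmooth functions

**Assumption 2.1.** *The function $f:\mathcal R^N\to\mathcal R$ is convex with bounded level sets, and $x_1$ is the initial point. Condition (1.2) holds with an integer $0\le r\le N$ and numbers $\theta\ge0$, $\Delta_0\ge80(f(x_1)-f^\star)$ and $0<\varepsilon\le\Delta_0$. Moreover, $G\ge G(\Delta_0)$ and $R\ge\operatorname{diam}S(\Delta_0)$.*

Throughout this section Assumption 2.1 holds and $m\ge\max(0,2r-1)$. We use the notation

$$\tau=24(m+1),\qquad \gamma=1-3/\tau,\qquad K=106\tau+3400\,\theta,\qquad L=\ln(GR/\varepsilon),$$

$$B=H^{-1},\qquad |g|_H=(g^THg)^{1/2},\qquad |d|_B=(d^TBd)^{1/2}.$$

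The symbol $+$ marks updated quantities, and all constants hidden in $O(\cdot)$ are absolute. By the definition of $G(\Delta)$,

$$f(y)\le f^\star+\Delta-\alpha,\quad |y'-y|\le\alpha/G(\Delta)\quad\Longrightarrow\quad y'\in S(\Delta). \tag{2.1}$$

In particular $R\ge2\Delta_0/G$, so that $L\ge\ln(2\Delta_0/\varepsilon)\ge\ln2$.

### 2.1 The limited-memory update

Let $|d|_B=1$ and $W=(U,d)$. Let $\lambda_1\ge\dots\ge\lambda_{m+1}$ be the eigenvalues of $W^TW$, with orthonormal eigenvectors $z_i$. We take $\sigma=\lambda_{m+1}$ and define the new shift and the new columns by

$$\zeta_+=\gamma^2(\zeta+\sigma),\qquad u_i^+=\gamma\sqrt{1-\sigma/\lambda_i}\;Wz_i,\quad i=1,\dots,m, \tag{2.2}$$

where $u_i^+=0$ if $\lambda_i=0$. The following lemma shows that the rank reduction causes no loss in a suitable determinant and no growth in a suitable trace.

**Lemma 2.1.** *Let $Q$ be an orthogonal projector with kernel of dimension $r$. Denote*

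$$D=\zeta\det(\zeta I+U^TU),\qquad \Psi=(m+1-r)\zeta+\mathrm{Tr}(U^TQU).$$

*Then update (2.2) satisfies $U_+U_+^T\preceq\gamma^2WW^T$ and*

$$\gamma^2H\preceq H_+\preceq3H,\qquad D_+\ge\tfrac32D,\qquad \Psi_+\le\gamma^2(\Psi+|Qd|^2). \tag{2.3}$$

**Proof.** Let $P$ be the orthogonal projector onto the range of $W$. From (2.2) we obtain

$$U_+U_+^T=\gamma^2(WW^T-\sigma P),\qquad H_+=\gamma^2\big(H+dd^T+\sigma(I-P)\big).$$

Since $|d|_B=1$, we have $dd^T\preceq H$. If $\sigma>0$, then $P$ has rank $m+1$, so its range contains a unit vector $v$ with $U^Tv=0$. Thus

$$\sigma\le|W^Tv|^2=(d^Tv)^2\le v^THv=\zeta.$$

This proves the matrix inequalities.

The matrix $U_+^TU_+$ is diagonal with entries $\gamma^2(\lambda_i-\sigma)$. Since $D=\zeta^{m+1}\det(H/\zeta)$, we get

$$\frac{D_+}{\gamma^{2(m+1)}}=\prod_{i=1}^{m+1}(\zeta+\lambda_i)=\zeta^{m+1}\det\frac{H+dd^T}{\zeta}=2D.$$

Moreover, $\gamma^{2(m+1)}\ge1-6(m+1)/\tau=3/4$. Finally,

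$$\Psi_+/\gamma^2=\Psi+|Qd|^2+\sigma\big(m+1-r-\mathrm{Tr}(QP)\big),$$

and $\mathrm{Tr}(QP)\ge m+1-r$ whenever $\sigma>0$. □

### 2.2 Ellipsoids inscribed in level sets

Besides $H$, the methods keep an iterate $x$, a centre $c$, a number $F\ge f(x)$ and a tolerance $\delta>0$. We denote

$$\mathcal S=\{y: f(y)\le F+2\delta\}.$$

Initially

$$c=x=x_1,\quad U=0,\quad \delta=\delta_1=\frac{\Delta_0}{1600},\quad \zeta=\frac{\delta_1^2}{G^2},\quad f(x_1)\le F\le f^\star+20\delta_1. \tag{2.4}$$

These quantities are changed only by three operations.

- *Expansion.* Given $d$ with $|d|_B=1$ and $c+\tau d\in\mathcal S$, apply (2.2) and set $c_+=c+d+(x-c)/\tau$.
- *Relaxation.* Increase $\delta$ to a value not exceeding $\Delta_0/200$.
- *Contraction.* Given $x_+$ and $F_+$ with $f(x_+)\le F_+$ and $F-5\delta\le F_+\le F$, set
$$\delta_+=\tfrac34\delta,\qquad c_+=x_++(c-x_+)/10,\qquad U_+=U/10,\qquad \zeta_+=\zeta/100.$$

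Note that $\mathcal S\subset S(\Delta_0)$ always holds.

**Lemma 2.2.** *At all times,*

$$2c-x\in\mathcal S,\qquad c+Ua\in\mathcal S\ \text{ for } |a|\le1,\qquad f(c)\le F+\delta. \tag{2.5}$$

*Moreover, a contraction satisfies $(\mathcal S-\mathcal S)/10\subset\mathcal S_+-\mathcal S_+$.*

**Proof.** The third relation in (2.5) follows from the first by convexity. The first two hold initially and are preserved by a relaxation.

For an expansion we have

$$2c_+-x=(1-2/\tau)(2c-x)+(2/\tau)(c+\tau d)\in\mathcal S.$$

By Lemma 2.1, every vector $U_+a$ with $|a|\le1$ has the form $\gamma Ua'+\alpha d$ with $|a'|\le1$ and $|\alpha|\le1$. Therefore

$$c_++U_+a=\gamma(c+Ua')+\frac2\tau\Big(c+\frac{1+\alpha}2\,\tau d\Big)+\frac1\tau\,x$$

is a convex combination of points of $\mathcal S$.

For a contraction and $y\in\mathcal S$, convexity gives

$$f\big(x_++(y-x_+)/5\big)\le F_++7\delta/5\le F_++2\delta_+.$$

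Hence $x_++t(y-x_+)\in\mathcal S_+$ for $0\le t\le1/5$. The choice $y=c$, $t=1/5$ gives the first relation in (2.5). The choice $t=1/10$ gives the second relation and the last assertion. □

The next lemma shows that the shift stays below the width of the level set, although the approximating subspace is never computed.

**Lemma 2.3.** *If the current set $\mathcal S$ lies within distance $w$ of an affine subspace of dimension $r$, then*

$$\zeta\le\max\big(\delta^2/G^2,\ 32w^2/\tau^2\big). \tag{2.6}$$

*If $J$ contractions and $X$ expansions have been performed, then*

$$X=O\big((m+1)(J+L)\big),\qquad \ln(R^2/\zeta)=O(J+L). \tag{2.7}$$

**Proof.** Let $Q$ be the orthogonal projector whose kernel is parallel to the given subspace. For any earlier moment, let $\pi=10^{-j}$, where $j$ is the number of contractions between that moment and the present. The quantity $\pi^2\Psi$ is unchanged by relaxations and contractions.

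In an expansion, $\pi\tau d$ is a difference of two points of the current set $\mathcal S$ by Lemma 2.2. Thus $\pi|Qd|\le2w/\tau$, and (2.3) gives

$$\pi^2\Psi_+\le\gamma^2(\pi^2\Psi+4w^2/\tau^2).$$

The initial value of $\pi^2\Psi$ is at most $(m+1-r)\delta^2/G^2$, because the current tolerance satisfies $\delta\ge(3/4)^J\delta_1$. Since $\gamma^2/(1-\gamma^2)\le\tau/6$, induction yields

$$\Psi\le\max\big((m+1-r)\delta^2/G^2,\ 2w^2/(3\tau)\big).$$

Now (2.6) follows from $m+1-r\ge(m+1)/2=\tau/48$.

Taking $w=R$, we get $\zeta\le R^2/18$, while (2.5) implies $\|U\|\le R/2$. Hence $D\le R^{2(m+1)}$. On the other hand, (2.3) gives

$$D\ge(3/2)^X\,100^{-(m+1)J}(\delta_1/G)^{2(m+1)}.$$

Since $GR/\delta_1\le1600\,GR/\varepsilon$, this proves the bound for $X$. The last bound follows from $\zeta\ge\gamma^{2X}100^{-J}\delta_1^2/G^2$ and $-\ln\gamma^2\le7/\tau$. □

We call the tolerance *regular* if $F-f^\star\le100\delta$ and $200\delta\ge\varepsilon$.

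**Lemma 2.4.** *Let the tolerance be regular. If an affine function $\ell\le f$ with gradient $g$ satisfies $\ell(c)\ge f^\star-\delta$, then $|g|_H\le K\delta/\tau$.*

**Proof.** Put $\Delta=200\delta\in[\varepsilon,\Delta_0]$. We have $\mathcal S\subset S(102\delta)\subset S(\Delta)$, so (2.5) gives $|U^Tg|\le103\delta$.

Since $f(c)\le f^\star+101\delta$, the ball with centre $c$ and radius $99\delta/G(\Delta)$ lies in $S(\Delta)$ by (2.1). On this ball $\ell\le\ell(c)+201\delta$, which implies $|g|\le3G(\Delta)$. Using (2.6) and (1.2), we obtain

$$\sqrt\zeta\,|g|\le3\delta+3\sqrt{32}\,G(\Delta)w_r(\Delta)/\tau\le3\delta+3400\,\theta\delta/\tau.$$

It remains to use $|g|_H\le\sqrt\zeta\,|g|+|U^Tg|$. □

### 2.3 Line search and aggregation

Contractions divide the computation into *rounds*. During round $k$, the iterate $x=x_k$ and the number $F$ are fixed. We keep an aggregate subgradient $\bar g$ satisfying

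$$f(y)\ge F-14\delta+\bar g^T(y-x),\qquad y\in\mathcal R^N. \tag{2.8}$$

Relaxations and expansions clearly preserve (2.8). Progress within a round is measured by

$$\Omega=\ln(1+v),\qquad v=\frac{\delta}{\tau|\bar g|_H},$$

with $\Omega=\infty$ if $\bar g=0$.

**Basic step** (for $\bar g\ne0$). If $|x-c|_B>\tau$, perform the expansion with $d=(x-c)/|x-c|_B$ and end the step. Otherwise set $d=-H\bar g/|\bar g|_H$ and perform the following line search.

For $i=0,1,\dots$, put $t_i=0.95^i\tau$. Evaluate the function value $f_i$ and a subgradient $g_i$ at $c+t_id$, and denote $a_i=t_ig_i^Td$. Stop as soon as one of the following cases occurs, testing them in the given order.

1. If $f_i\le F-5\delta$, report a *descent* with descent point $c+t_id$.
2. If $i=0$ and $a_0\le\delta$, perform the expansion with $d$.
3. If $i\ge1$ and $a_i\le\delta$, choose $\omega\in[0,1)$ with $(1-\omega)a_i+\omega a_{i-1}=\delta$ and put $g=(1-\omega)g_i+\omega g_{i-1}$. If $|g|_H>K\delta/\tau$, report a *failure*. Otherwise perform a *null step*: replace $\bar g$ by the point of the segment $[\bar g,g]$ with the least norm $|\cdot|_H$.
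4. If $t_i<\tau/K$, report a *failure*.

In both methods below, $x_{k+1}$ is either $x_k$ or a descent point found in round $k$.

**Lemma 2.5.** *The basic step has the following properties.*

*(a) Its expansions are admissible, and it uses at most $K$ evaluations.*

*(b) If the tolerance is regular, no failure occurs.*

*(c) A null step preserves (2.8). If it uses $n$ evaluations, it increases $\Omega$ by at least $n/(480K^2)$.*

**Proof.** (a) In an expansion without line search, $c+\tau d$ lies on the segment $[c,x]\subset\mathcal S$. In case 2 we have $f_0\le f(c)+a_0\le F+2\delta$. Case 4 limits the number of evaluations to $2+20\ln K\le K$.

(b) Let $\ell_i(y)=f_i+g_i^T(y-c-t_id)$, so that $\ell_i\le f$ and $\ell_i(c)=f_i-a_i$. If $a_i>\delta$, then

$$(\delta/a_i)\ell_i+(1-\delta/a_i)f^\star$$

satisfies the assumptions of Lemma 2.4 and has slope $\delta/t_i$ along $d$. Since $|d|_B=1$, we obtain $t_i\ge\tau/K$. Thus case 4 does not occur.

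In case 3, the function $\ell=(1-\omega)\ell_i+\omega\ell_{i-1}$ has gradient $g$ and

$$\ell(c)=(1-\omega)f_i+\omega f_{i-1}-\delta\ge f^\star-\delta. \tag{2.9}$$

Lemma 2.4 excludes failure here too.

(c) Since no descent occurred, the equality in (2.9) gives $\ell(c)\ge F-6\delta$. By (2.5),

$$\ell(x)=2\ell(c)-\ell(2c-x)\ge F-14\delta.$$

Thus $g$ satisfies (2.8), and so does every point of $[\bar g,g]$.

Furthermore, $a_i\ge f_i-f(c)\ge-6\delta$, which yields

$$t_ig^Td=(1-\omega)a_i+0.95\,\omega a_{i-1}=0.95\,\delta+0.05(1-\omega)a_i\ge\delta/2.$$

Denote $h=|\bar g|_H$, $e=g^Td$ and $\kappa=\tau/(2t_i)$. From $\delta/(2t_i)\le e\le|g|_H\le K\delta/\tau$ we get $1/2\le\kappa\le K$ and $e/h\ge\kappa v$.

Since $\bar g^THg=-he<0$, the point of least norm on the line through $\bar g$ and $g$ belongs to the segment. Hence

$$h_+^2=h^2\,\frac{|g|_H^2-e^2}{(h+e)^2+|g|_H^2-e^2}.$$

The assertion is trivial if $h_+=0$. Otherwise this formula implies $v_+^2\ge v^2+\xi^2$, where $\xi=(1+\kappa v)/K$. Observing that $2v+\xi\le3K\xi/\kappa$, we find

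$$v_+-v\ge\frac{\xi^2}{2v+\xi}\ge\frac{\kappa(1+\kappa v)}{3K^2}\ge\frac{\kappa(1+v)}{6K^2}.$$

Therefore $\Omega_+-\Omega\ge\kappa/(12K^2)$. Finally, $n=i+1\le20\cdot0.95^{-i}=40\kappa$. □

We denote by $X_k$ the number of expansions in round $k$ and by $Y_k$ the number of its descents and failures.

**Lemma 2.6.** *Suppose that $\Omega\le\Omega_k$ at the start of every line search of round $k$. Then this round, including one evaluation at $x_k$, uses at most*

$$480K^2(\Omega_k+X_k)+K(X_k+Y_k+2) \tag{2.10}$$

*evaluations.*

**Proof.** The quantity $\Omega$ is nonnegative. Within a round it can decrease only in an expansion, and then by at most $\ln\sqrt3<1$ in view of (2.3). By Lemma 2.5(c), the null steps preceding any given line search use at most $480K^2(\Omega_k+X_k)$ evaluations. The last null step and the steps of other types are covered by Lemma 2.5(a). □

The next lemma shows that if the aggregate becomes very small while substantial descent is still to come, many expansions must occur. Thus long sequences of null steps are paid for by the determinant.

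**Lemma 2.7.** *Consider any moment of round $k$.*

*(a) If $f^\star\le F-15\delta$, then $\Omega=O(k+L)$.*

*(b) If $f(x_l)\le F-15\delta$ for some $l>k$, then $\Omega\le\sum_{i=k}^{l-1}(2+X_i)$.*

**Proof.** (a) Applying (2.8) at a minimizer, we get $|\bar g|R\ge\delta$. Thus $v\le R/\sqrt\zeta$, and we use (2.7).

(b) Put $Z=X_k+\dots+X_{l-1}$. If $k\le i<l$ and $x_{i+1}\ne x_i$, then $x_{i+1}$ was found by a line search with some matrix $H'$. Its centre was within distance $\tau$ of $x_i$ in the norm given by $(H')^{-1}$. Hence $x_{i+1}-x_i$ has length at most $2\tau$ in that norm.

We have $H'\preceq3^ZH$. If $H'$ is later than $H$, this follows from (2.3), since contractions decrease the matrix. If $H'$ is earlier, it belongs to round $k$, and we use (2.3) with $\gamma^{-2}\le3$. Consequently

$$|x_l-x_k|_B\le2\tau(l-k)3^{Z/2}.$$

By (2.8), $\bar g^T(x_k-x_l)\ge\delta$, so $v\le2(l-k)3^{Z/2}$. This gives $\Omega\le\ln(3(l-k))+Z\le2(l-k)+Z$. □

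### 2.4 Linear convergence when the optimal value is known

**Method A.** Start from (2.4) with $F=f^\star+20\delta_1$. In round $k$, proceed as follows.

1. If $f(x_k)\le F-5\delta$, put $x_{k+1}=x_k$.
2. Otherwise take a subgradient at $x_k$ as $\bar g$. Repeat the basic step, with both failure tests omitted, until a descent occurs. Let $x_{k+1}$ be the descent point.
3. Perform the contraction with $x_+=x_{k+1}$ and $F_+=F-5\delta$.

The method does not use $r$, $\theta$, $R$ or $\varepsilon$. The following bound therefore holds simultaneously for all admissible values of these quantities.

**Theorem 2.1.** *Let Assumption 2.1 hold and $m\ge\max(0,2r-1)$. Then Method A finds an iterate with $f(x_k)-f^\star\le\varepsilon$ after*

$$O\big((m+1)(m+1+\theta)^2L\big) \tag{2.11}$$

*evaluations.*

**Proof.** The relation $F=f^\star+20\delta$ is preserved by the contractions. Let $J$ be the number of rounds with $20\delta>\varepsilon$. Then $J=O(L)$, and after these rounds the error is at most $\varepsilon$.

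In these rounds the tolerance is regular, so omitting the failure tests changes nothing by Lemma 2.5(b). Whenever basic steps are performed, the initial $\bar g$ satisfies (2.8), because $f(x_k)>F-5\delta$. Lemma 2.7(a) shows that $\bar g\ne0$ and $\Omega=O(L)$ throughout. Since $Y_k\le1$, every round is finite by (2.7) and (2.10). The total number of expansions is $X=O((m+1)L)$.

If $k\le J-4$, then with the values $F$ and $\delta$ of round $k$ we have

$$f(x_{k+5})\le f^\star+20(3/4)^5\delta\le F-15\delta.$$

By Lemma 2.7(b), we can take $\Omega_k=\sum_{i=k}^{k+4}(2+X_i)$. For the remaining at most four rounds we take $\Omega_k=O(L)$. Thus

$$\sum_{k=1}^J\Omega_k\le5(2J+X)+O(L)=O((m+1)L).$$

Summing (2.10) and using $K=O(m+1+\theta)$, we obtain (2.11). □

Note that the columns of $U$ are orthogonal, so multiplication by $H$ or $B$ costs $O((m+1)N)$ operations. Each of the $O((m+1)L)$ expansions requires $O((m+1)^2N)$ operations and one symmetric eigenproblem of order $m+1$. Only $O(m+1)$ vectors of length $N$ are stored.

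**Corollary 2.1.** *Let Assumption 2.1 hold, with (1.2) replaced by either of the following conditions. Then Method A with $m\ge\max(0,2r-1)$ satisfies (2.11).*

*(a) For each $\Delta\in[\varepsilon,\Delta_0]$ there is a matrix $H_\Delta$ of the form (1.1) with $r$ columns such that $g^TH_\Delta g\le\Delta^2$ and $(x-x^\star)^TH_\Delta^{-1}(x-x^\star)\le\theta^2$ for all $x\in S(\Delta)$ and $g\in\partial f(x)$. Here $x^\star$ is a minimizer.*

*(b) $f(x)=\max(|Mx-b|,\varphi(x))$, where $\varphi$ is convex with Lipschitz constant 1, the system $Mx=b$, $\varphi(x)\le0$ is solvable, $\|M\|\le1$, $\theta>0$, and at most $r$ eigenvalues of $M^TM$ are smaller than $\theta^{-2}$.*

**Proof.** In case (a), let $\zeta_\Delta$ be the shift of $H_\Delta$. Then $G(\Delta)\le\Delta/\sqrt{\zeta_\Delta}$ and $w_r(\Delta)\le\theta\sqrt{\zeta_\Delta}$. In case (b), we have $f^\star=0$, $G(\Delta)\le1$ and $|M(x-x^\star)|\le\Delta$ on $S(\Delta)$, whence $w_r(\Delta)\le\theta\Delta$. Thus (1.2) holds in both cases. □

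In case (a), a subgradient method supplied with the matrices $H_\Delta$ halves the error in $O(\theta^2)$ evaluations. For $1\le r\le\theta$ and $m=2r-1$, Method A achieves the same logarithmic dependence on $1/\varepsilon$ with an extra factor $O(r)$, without knowing these matrices. In case (b), the function $\varphi$ and the $r$ smallest singular values of $M$ affect the bound only through $\ln R$.

### 2.5 Convergence when the optimal value is unknown

If $f^\star$ is unknown, a round cannot wait for a descent which may not exist. We therefore end it when $\Omega$ reaches a threshold. The tolerance can then become too small, and occasional rounds with a large threshold restore it. The schedule is of the kind used for restarts in [13].

Let $b_k$ be the largest power of two dividing $k$, and let $C_0$ be a sufficiently large absolute constant.

**Method B.** Start from (2.4) with $F=f(x_1)$. In round $k$, proceed as follows.

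1. Take a subgradient at $x_k$ as $\bar g$ and put $x'=x_k$.
2. While $\Omega<C_0(m+1)b_k$, perform the basic step. After a descent, replace $x'$ by the descent point and set $\delta=0.4(F-f(x'))$. After a failure, double $\delta$. In both cases keep $\bar g$.
3. Put $x_{k+1}=x'$ and perform the contraction with $x_+=x'$ and $F_+=f(x')$.

This method uses $\theta$ through $K$, but not $f^\star$, $R$ or $\varepsilon$.

**Theorem 2.2.** *Let Assumption 2.1 hold and $m\ge\max(0,2r-1)$. Then Method B finds an iterate with $f(x_k)-f^\star\le\varepsilon$ after*

$$O\big((m+1)(m+1+\theta)^2L\ln(2+L)\big) \tag{2.12}$$

*evaluations.*

**Proof.** Denote $\Gamma_k=f(x_k)-f^\star$ and consider any $J$ with $\Gamma_J>\varepsilon$. In a round $k\le J$, Lemma 2.5(b) shows that a failure requires $\delta<\Gamma_k/100$, so it leaves $\delta<\Gamma_k/50$. A descent at least doubles $\delta$ and leaves $\delta\le0.4\Gamma_k$. Thus $\delta\le\Delta_0/200=8\delta_1$, and the relaxations are admissible. The contractions are admissible because $F-f(x')\le2.5\delta$.

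It also follows that $\sum_{k\le J}Y_k\le J+3$. Hence all these rounds are finite by (2.7) and (2.10). We show that $J=O(L)$.

Let $\delta_k$ and $\hat\delta_k$ be the initial and final tolerances of round $k$. We distinguish three types of rounds.

- The round is *fine* if $\hat\delta_k\le\Gamma_k/30$.
- It is *idle* if it is not fine and $\hat\delta_k=\delta_k$.
- Otherwise it is *productive*. Its last relaxation was then caused by a descent, so $\Gamma_{k+1}=\Gamma_k-2.5\hat\delta_k<\frac{11}{12}\Gamma_k$.

Let epoch $j$ consist of the rounds $k\le J$ with $2^{-j}\Gamma_1<\Gamma_k\le2^{1-j}\Gamma_1$. There are $O(L)$ epochs. Since $(11/12)^8<1/2$, each contains at most eight productive rounds.

To count the idle rounds, put $q_k=\max(\delta_k,\Gamma_k/40)$. Since $\delta_{k+1}=\frac34\hat\delta_k$, the ratio $q_{k+1}/q_k$ is at most $1$ in a fine round, at most $3/4$ in an idle round and at most $12$ in a productive round. We have $q_1\le\Delta_0$ and $q_J>\varepsilon/40$. Therefore the number of idle rounds is $O(L)$.

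After a fine round we have $\Gamma_{k+1}\ge\Gamma_k-2.5\hat\delta_k\ge27.5\hat\delta_k$, and hence $\delta_{k+1}\le\Gamma_{k+1}/30$. The next round is therefore not idle. Consequently, the fine rounds of an epoch form at most nine runs of consecutive indices.

Denote by $Z_j$ the sum of $2+X_k$ over epoch $j$. Let $k$ be a fine round of epoch $j$, and suppose that some round belongs to an epoch with index at least $j+2$. The first such round $l$ satisfies $\Gamma_l\le\Gamma_k/2\le\Gamma_k-15\hat\delta_k$. Lemma 2.7(b), applied at the end of round $k$, gives

$$C_0(m+1)b_k\le Z_j+Z_{j+1}.$$

For the at most two remaining epochs, Lemma 2.7(a) gives $C_0(m+1)b_k=O(J+L)$.

Any $n$ consecutive positive integers include an index $k$ with $b_k>n/2$. In view of (2.7), the number of fine rounds is thus at most

$$\frac{18}{C_0(m+1)}\Big(2\sum_jZ_j+O(J+L)\Big)=\frac{O(J+L)}{C_0}.$$

The hidden constant does not depend on $C_0$. For sufficiently large $C_0$ we obtain $J\le O(L)+(J+L)/2$, that is, $J=O(L)$.

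Finally, we sum (2.10) with $\Omega_k=C_0(m+1)b_k$ and use $\sum_{k\le J}b_k\le J(1+\log_2J)$. This gives (2.12). □

## 3 A lower bound for all deterministic methods

We now show that the factors $r$, $\theta^2$ and $L$ must be multiplied. We use a resisting oracle, see [16]. As in the eigenvector lower bounds of [19], the argument limits the rate at which the explored subspace can turn towards a hidden direction. The method may have unlimited memory and may evaluate $f$ at arbitrary points.

**Theorem 3.1.** *Let $r\ge1$, $\theta\ge6$, $GR/\varepsilon\ge1000(r\theta^2)^{5/2}$, $L=\ln(GR/\varepsilon)$ and $N\ge r\theta^2L$. There is $\Delta_0$ with the following property. For every deterministic method which knows these parameters and uses function values and subgradients, there are a function $f$ satisfying Assumption 2.1 with initial point $0$ and $f^\star=0$, and a choice of its subgradients, such that $f>\varepsilon$ at the first $\lceil r\theta^2L/216\rceil$ evaluation points.*

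**Proof.** Put

$$\vartheta=\theta/2,\qquad \varrho=\frac{1000\,\theta\sqrt r\,\varepsilon}{GR}\le(r\theta^2)^{-2},\qquad p=\Big\lfloor\frac{\vartheta^2}9\ln\frac1\varrho\Big\rfloor,\qquad T=rp.$$

Scaling of variables and function values does not affect $\theta$. We can therefore suppose that $G=2$, $R=500\sqrt r/\varrho$ and $\varepsilon=1/\theta$. We take $\Delta_0=240/\vartheta$.

Since $1000\le1/\varrho$ and $\theta\sqrt r\le1/\varrho$, we have $\ln(1/\varrho)\le L\le3\ln(1/\varrho)$. Using also $\ln(1/\varrho)<\varrho^{-1/2}$, we obtain

$$T\ge r\theta^2L/216,\qquad N-r\ge2T,\qquad 9\varrho T<1. \tag{3.1}$$

Write $x=(z,y)$ with $z\in\mathcal R^r$ and $y\in\mathcal R^{N-r}$. Divide the evaluations $t=1,\dots,T$ into $r$ consecutive phases of length $p$, and let $i(t)$ be the phase containing $t$. Up to an orthogonal change of variables, the function will be

$$f(x)=\max\Big\{\frac{|y|}\vartheta,\ \max_{k\le r}\frac{|1-\varrho z_k|}\vartheta,\ \max_{t\le T}\ell_t(x)\Big\}, \tag{3.2}$$

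$$\ell_t(x)=\frac{\beta_t}\vartheta\big(1-\varrho z_{i(t)}+\hat y_t^Ty\big)+n_t^Ty,\qquad \beta_t=3-\frac tT.$$

The vectors $\hat y_t$ and $n_t$ are chosen below, with $|\hat y_t|\le1$, $|n_t|=1$ and $n_t^T\hat y_t=0$.

*The function is admissible.* It is convex and nonnegative, and it vanishes at $y=0$, $z_k=1/\varrho$. Its subgradients have squared norm at most $1+18/\vartheta^2\le4$. On $S(\Delta)$ we have $|y|\le\vartheta\Delta$ and $|1-\varrho z_k|\le\vartheta\Delta$. Thus $w_r(\Delta)\le\vartheta\Delta$, which gives (1.2), and

$$\operatorname{diam}S(\Delta_0)\le480(1+r/\varrho^2)^{1/2}\le R.$$

Finally, $f(0)\le3/\vartheta=\Delta_0/80$.

*Construction of the pieces.* During phase $i$ we keep a subspace $\mathcal Y\subset\mathcal R^{N-r}$, a vector $a\in\mathcal Y$ and the subspace

$$\mathcal M=\{(z,y):\ y\in\mathcal Y,\ \ z_i=a^Ty,\ \ z_k=0\text{ for }k>i\}.$$

Initially $\mathcal Y=\{0\}$. At the start of each phase we reset $a=0$. This passage to a new phase only enlarges $\mathcal M$.

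We also keep a linear isometry $V$ from the span of the method's previous evaluation points and returned subgradients into $\mathcal M$. Suppose that the $t$-th evaluation point has a nonzero component orthogonal to this span. We then map the direction of that component to $(0,n)$, where $n$ is a unit vector orthogonal to $\mathcal Y$, and adjoin $n$ to $\mathcal Y$. In all cases, the image $x^t=(z^t,y^t)$ of the evaluation point belongs to $\mathcal M$.

Put $\hat y_t=y^t/|y^t|$, or $\hat y_t=0$ if $y^t=0$. Choose a unit vector $n_t$ orthogonal to $\mathcal Y$, adjoin it to $\mathcal Y$ and set

$$a_+=a-\frac{\beta_t}\vartheta(\varrho+a^T\hat y_t)\,n_t.$$

This enlarges $\mathcal M$. Since $a_+^T(\beta_t\hat y_t/\vartheta+n_t)=-\beta_t\varrho/\vartheta$, the new subspace $\mathcal M$ contains the gradient of $\ell_t$. At most $2T$ vectors are adjoined in total, which is possible by (3.1). Furthermore,

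$$\varrho^2+|a_+|^2\le(1+18/\vartheta^2)(\varrho^2+|a|^2).$$

Hence, throughout each phase,

$$|a|^2\le\varrho^2\exp(18p/\vartheta^2)\le1. \tag{3.3}$$

*The answers are consistent.* By (3.3), $|z_k^t|\le|y^t|$ for all $k\ge i(t)$. Also $n_j^Ty^t=0$ for all $j\ge t$. Therefore

$$\ell_t(x^t)\ge\frac{\beta_t(1-\varrho)}\vartheta(1+|y^t|),\qquad \ell_j(x^t)\le\frac{\beta_j(1+\varrho)}\vartheta(1+|y^t|),\quad j>t.$$

From (3.1) we get $\beta_t(1-\varrho)-\beta_j(1+\varrho)\ge1/T-6\varrho>0$. Thus no later piece is active at $x^t$.

The terms $|y^t|/\vartheta$ and $|1-\varrho z^t_k|/\vartheta$ with $k\ge i(t)$ do not exceed $(1+|y^t|)/\vartheta<\ell_t(x^t)$. So the maximum in (3.2) is attained by a piece $\ell_j$ with $j\le t$, or by a term $|1-\varrho z_k|/\vartheta$ with $k<i(t)$. All these terms are already determined, and their gradients at $x^t$, when active, belong to $\mathcal M$.

We return the value $f(x^t)$ and the preimage under $V$ of the gradient of the first active term in the order of (3.2). If this gradient is not yet in the range of $V$, we first extend $V$ isometrically by one dimension. After $T$ evaluations, we extend $V$ to an orthogonal matrix.

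All the answers are then exact for the function $f\circ V$, which satisfies Assumption 2.1. Its value at each of the $T$ evaluation points exceeds $1/\vartheta>\varepsilon$, and the assertion follows from (3.1). □

**Corollary 3.1.** *Let the assumptions of Theorem 3.1 hold and $\theta\ge r$. If $f^\star$ is known, the optimal worst-case number of evaluations of a deterministic method under Assumption 2.1 is of order $r\theta^2L$, and Method A with $m=2r-1$ attains this order. Method B attains it within a factor $O(\ln(2+L))$, using $\theta$ instead of $f^\star$.*

**Proof.** It suffices to combine Theorems 2.1, 2.2 and 3.1. □

Note that the bounds do not match when $\theta$ is much smaller than $r$. For instance, with $r=N$ and $m=2N-1$, Theorem 2.1 applies to every convex function with bounded level sets, but it gives $O(N^3L)$ evaluations, which is more than cutting-plane methods need. We also leave open whether the factor $\ln(2+L)$ in (2.12) can be removed, and whether Theorem 3.1 extends to randomized methods.
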